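# A Short Proof of Population Monotonicity in Newsvendor Games with Independent Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a newsvendor game, players pool their inventory and divide the expected cost. Chen, Gao, Hu, and Wang (2019) proved that if the demands are independent and log-concave, and are either all continuous or all integer valued, then the dual-based allocation scheme is population monotonic: no player pays more when the coalition grows. They also proved that the game is convex in the continuous case. Their proof consists of three separate perturbation analyses. We obtain all three conclusions, under the same assumptions, from one observation. The expected difference between the dual prices of two nested coalitions changes sign at most once, and averaging over a log-concave demand preserves this property. This gives population monotonicity for continuous and discrete demands together. Convexity for continuous demands then follows by integration. The proof is elementary and self-contained.

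**Keywords:** inventory centralization • cooperative games • population monotonicity • log-concavity • single crossing

## 1. Introduction

Suppose that several retailers share a warehouse and another retailer asks to join them. Pooling one more demand saves money overall. Each incumbent, however, will look at its own bill, and may block the applicant if that bill goes up. A cost-sharing scheme under which no bill ever goes up is called a population monotonic allocation scheme (PMAS), after Sprumont (1990).

The standard model of this situation is the newsvendor game. A natural way to share its cost is the dual-based rule of Chen and Zhang (2009), which charges each player for its own demand at the coalition's shadow price. The main theorem of Chen et al. (2019), stated as their Propositions 1–3, concerns independent log-concave demands. It says that the dual-based scheme is a PMAS for continuous demands, that it is a PMAS for discrete demands, and that the game is convex for continuous demands.

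Each statement has its own proof there. The two continuous proofs differentiate the optimal order quantity implicitly and then sign a fourfold integral by symmetrization. The discrete proof follows the atoms of a perturbed demand as they separate, invokes a theorem of Efron (1965), and reaches infinite supports by truncation and induction. All three rely on the preservation of log-concavity under convolution.

The purpose of this paper is to prove the whole theorem without these tools. For independent log-concave demands, we proceed in two steps.

1. When demands are all continuous or all discrete, we show that the dual-based scheme is a PMAS by comparing the prices of two nested coalitions directly. One argument covers both cases, with bounded or unbounded supports. It uses a single classical lemma on sign changes, which we prove in a few lines.

2. When demands are continuous, we deduce convexity from the first step. If an entrant brings in its demand gradually, the cost it adds is the integral of its dual-based charge per unit of scale, and this charge is no higher in a larger coalition.

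Section 2 reviews related work, and Section 3 sets up the model. Section 4 states and explains the results, and Section 5 concludes. The proofs are in Appendix A. Appendix B recovers the extension of Chen et al. (2019) to a fixed ordering cost.

## 2. Literature Review

The savings from inventory pooling were quantified by Eppen (1979), and Hartman et al. (2000) treat their division as a cooperative game. Müller et al. (2002) and Slikker et al. (2001) prove that its core is nonempty. The core element considered here is studied by Montrucchio and Scarsini (2007) and derived from stochastic programming duality by Chen and Zhang (2009). Slikker et al. (2001) and Özen et al. (2011) establish convexity for particular demand distributions. The general log-concave results are due to Chen et al. (2019). All three propositions below are theirs, and our contribution is the proof.

Related questions arise in insurance. Blier-Wong and Lauzier (2026) seek sufficient conditions for a PMAS in risk-sharing pools, using a proportional rule and Arrow–Debreu pricing. Denuit and Robert (2023) show that, for independent losses, the conditional mean of one loss given the pool's total decreases in convex order as the pool grows. Their result offers another route to population monotonicity when combined with Efron's theorem that this conditional mean increases with the total under log-concavity. That route leaves the essential use of log-concavity inside Efron's theorem. We use neither result, and we condition on the player's own demand rather than on the total.

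Our tools are classical. Lemma 1 is the simplest case of the variation-diminishing property of totally positive kernels (Karlin and Rubin 1956, Karlin 1968), familiar in economics from Athey (2002). Comparing a threshold function with another function having the same bounds and the same mean is the device of Neyman and Pearson (1933). A close relative of our crossing argument is the fact that adding an independent variable to a continuous log-concave one spreads its quantiles apart (Lewis and Thompson 1981). Recovering a cost by integrating marginal prices is the idea behind the prices of Aumann and Shapley (1974). Finally, scaling a player's demand is an idea of Chen et al. (2019), whose convexity proof computes the same first derivative that we use. We recognize this derivative as a rescaled dual-based charge, so that no second derivative is needed.

## 3. Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ faces an integrable random demand $X_i$, and a coalition $S\subseteq N$ faces $X_S=\sum_{i\in S}X_i$, with $X_\emptyset=0$. The unit holding and shortage costs are $h>0$ and $p>0$. Write $\tau=p/(p+h)$, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. For an integrable demand $W$, the optimal expected cost is¹

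$$\psi(W)=\min_{q\in\mathbb R}E[L(W-q)],\qquad\text{where } L(x)=\max\{px,-hx\}.$$

The newsvendor game $(N,c)$ is given by $c(S)=\psi(X_S)$. It is *convex* if

$$c(S\cup\{j\})-c(S)\ \ge\ c(T\cup\{j\})-c(T)\qquad\text{for all } j\in N,\ S\subseteq T\subseteq N\setminus\{j\}. \tag{1}$$

An allocation scheme assigns a charge $l_{i,S}$ to each member $i$ of each coalition $S$. It is a *PMAS* if $\sum_{i\in S}l_{i,S}=c(S)$ for every $S$ and

$$l_{i,S}\ \ge\ l_{i,T}\qquad\text{for all } i\in S\subseteq T\subseteq N. \tag{2}$$

To define the dual price of a demand $W$, choose any $q_W$ with $P(W<q_W)\le\tau\le P(W\le q_W)$, and set

$$\pi_W(x)=\begin{cases}-h,&x<q_W,\\ p-\eta,&x=q_W,\\ p,&x>q_W,\end{cases}\qquad\text{where }\eta=(p+h)\,\frac{\tau-P(W<q_W)}{P(W=q_W)}.$$

If $P(W=q_W)=0$, take $\eta=0$. In either case $0\le\eta\le p+h$, and substitution gives

$$-h\le\pi_W\le p,\qquad E[\pi_W(W)]=0. \tag{3}$$

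We write $q_S$ and $\pi_S$ when $W=X_S$. The *dual-based allocation scheme* is

$$l_{i,S}=E[X_i\,\pi_S(X_S)].$$

By (3), for every integrable $V$ and every real $q$,

$$E[V\pi_W(W)]=E[(V-q)\pi_W(W)]\le E[L(V-q)],$$

and equality holds when $V=W$ and $q=q_W$. This proves the duality relation

$$E[V\pi_W(W)]\le\psi(V),\qquad\text{with equality if }V=W. \tag{4}$$

In particular, $\sum_{i\in S}l_{i,S}=c(S)$, so the dual-based scheme is a PMAS as soon as (2) holds.

## 4. Independent Log-Concave Demands

Let $G=\mathbb R$ in the continuous case and $G=\mathbb Z$ in the discrete case. When $G=\mathbb Z$, a density means a probability mass function, and an integral over $G$ means a sum.

**Definition 1.** A random variable is *log-concave on $G$* if it has a density $f$ on $G$ such that $\{f>0\}$ is an interval of $G$ and $\log f$ is concave on that interval.²

Such a density satisfies

$$f(u)f(u')\le f(v)f(v')\qquad\text{whenever } v,v'\in[u,u'] \text{ and } v+v'=u+u', \tag{5}$$

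where all four points lie in $G$. Indeed, either the left side is zero, or $\log f$ lies above its chord over $[u,u']$ at both $v$ and $v'$.

**Definition 2.** A function $g\colon G\to\mathbb R$ is *single crossing* if there are no points $x<y$ with $g(x)>0>g(y)$.

Our first result covers Propositions 2 and 3 of Chen et al. (2019).

**Proposition 1.** *If the demands are independent and are either all log-concave on $\mathbb R$ or all log-concave on $\mathbb Z$, then the dual-based allocation scheme is a PMAS.*

The idea is as follows. The price of coalition $S$ is as low as any price can be when $X_S<q_S$, and as high as any price can be when $X_S>q_S$. Its expected excess over the price of a larger coalition is therefore single crossing as a function of $X_S$. This remains true as we average out the partners of player $i$, one at a time. The resulting function of $X_i$ has mean zero, and it is nonpositive for small demands and nonnegative for large ones. Its covariance with $X_i$, which equals $l_{i,S}-l_{i,T}$, is thus nonnegative.

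The next example, which uses the data of Example 2 of Chen et al. (2019), shows where log-concavity is needed.

**Example 1.** Let $p=0.6$ and $h=0.4$. Let the demands be independent, with $X_1$ and $X_3$ uniform on $\{0,1\}$ and $X_2$ uniform on $\{0,2\}$. Take $S=\{1,2\}$ and $T=\{1,2,3\}$. Given $X_S=0,1,2,3$, the expected price differences are $0,\,-0.05,\,0.05,\,0$, a single crossing sequence. Averaging over $X_2$, which is not log-concave, reverses the signs: the expected difference is $0.025$ given $X_1=0$ and $-0.025$ given $X_1=1$. Hence $l_{1,S}-l_{1,T}=-0.0125$.

Our second result is Proposition 1 of Chen et al. (2019).

**Proposition 2.** *If the demands are independent and log-concave on $\mathbb R$, then the newsvendor game is convex.*

To prove it, we let player $j$ enter with demand $tX_j$ and raise $t$ from 0 to 1. By duality, the coalition's cost grows at a rate equal to the entrant's charge divided by $t$. Proposition 1 compares these rates across coalitions.

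**Remark 1.** The argument does not apply on $\mathbb Z$, because $tX_j$ need not be integer valued. This is as it should be, since Example 1 of Chen et al. (2019) is a nonconvex game with independent Bernoulli demands.

## 5. Concluding Remarks and Future Challenges

For independent log-concave demands of a common type, population monotonicity comes from a single sign change in the difference of two prices. In the continuous case, convexity is the integrated form of the same inequality.

We have not considered dependent demands, for which Chen et al. (2019) give a separate copula criterion and an example with no PMAS. The expected price difference given $X_S$ is single crossing under any dependence. It would be useful to know which dependence structures preserve this property when one conditions on $X_i$ instead.

## Appendix A

### Proof of Proposition 1

We begin with the lemma on sign changes.

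**Lemma 1.** *If $g\colon G\to\mathbb R$ is bounded, measurable, and single crossing, and $X$ is log-concave on $G$, then $x\mapsto E[g(x+X)]$ has the same three properties.*

**Proof of Lemma 1.** Boundedness and measurability are clear. Let $f$ be the density of $X$. Then $E[g(x+X)]=A(x)-B(x)$, where

$$A(x)=\int_G g^+(t)f(t-x)\,dt\ge0,\qquad B(x)=\int_G g^-(s)f(s-x)\,ds\ge0.$$

Fix $x<y$. Whenever $g^+(t)g^-(s)>0$, single crossing forces $s<t$. In that case (5), with $u=s-y$ and $u'=t-x$, gives

$$f(t-x)f(s-y)\le f(t-y)f(s-x).$$

Multiplying by $g^+(t)g^-(s)$ and integrating over $s$ and $t$ yields $A(x)B(y)\le A(y)B(x)$. So we cannot have both $A(x)>B(x)$ and $B(y)>A(y)$. □

Now fix $i\in S\subseteq T$, and define

$$d(x)=\pi_S(x)-E[\pi_T(x+X_{T\setminus S})],\qquad x\in G.$$

Since $-h\le\pi_T\le p$, we have $d(x)\le0$ for $x<q_S$ and $d(x)\ge0$ for $x>q_S$. Thus $d$ is single crossing, and it is bounded and measurable. Applying Lemma 1 once for each of the independent demands $X_k$, $k\in S\setminus\{i\}$, shows that

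$$g(x)=E[d(x+X_{S\setminus\{i\}})]$$

is single crossing. By independence, $g(X_i)=E[\pi_S(X_S)-\pi_T(X_T)\mid X_i]$. Hence, by (3) and the definition of the charges,

$$E[g(X_i)]=0\qquad\text{and}\qquad l_{i,S}-l_{i,T}=E[X_i\,g(X_i)].$$

If $g$ does not take both signs, then $g(X_i)=0$ almost surely, and $l_{i,S}=l_{i,T}$. Otherwise, single crossing implies that $a=\sup\{x:g(x)<0\}$ is finite and that $(x-a)g(x)\ge0$ for all $x\in G$. Therefore

$$l_{i,S}-l_{i,T}=E[(X_i-a)\,g(X_i)]\ge0.$$

This proves (2). □

### Proof of Proposition 2

Fix $j\in N$ and $R\subseteq N\setminus\{j\}$. For $t\in[0,1]$, let $W_t=X_R+tX_j$ and $m_R(t)=E[X_j\,\pi_{W_t}(W_t)]$. By (4), for all $t,u\in[0,1]$,

$$\psi(W_u)\ \ge\ E[W_u\,\pi_{W_t}(W_t)]=\psi(W_t)+(u-t)\,m_R(t).$$

Together with the same inequality with $t$ and $u$ exchanged, this gives

$$(u-t)\,m_R(t)\ \le\ \psi(W_u)-\psi(W_t)\ \le\ (u-t)\,m_R(u).$$

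So $m_R$ is nondecreasing, and $\psi(W_1)-\psi(W_0)$ lies between its lower and upper Riemann sums for every partition of $[0,1]$. Consequently,

$$c(R\cup\{j\})-c(R)=\int_0^1 m_R(t)\,dt. \tag{A.1}$$

For $t\in(0,1]$, consider the game in which $X_j$ is replaced by $tX_j$. Its demands are still independent and log-concave on $\mathbb R$, and the dual-based charge of player $j$ in coalition $R\cup\{j\}$ is $t\,m_R(t)$. By Proposition 1, $m_S(t)\ge m_T(t)$ whenever $S\subseteq T\subseteq N\setminus\{j\}$. Integrating over $t$ gives (1). □

## Appendix B

With a fixed ordering cost $K\ge0$, the cost of coalition $S$ becomes

$$c_K(S)=\min_{q\ge0}\big\{K1_{\{q>0\}}+E[L(X_S-q)]\big\}.$$

The following extension is Proposition 10 of Chen et al. (2019), who prove it by examining six cases.

**Proposition 3.** *If the demands are independent, nonnegative, and log-concave on $\mathbb R$, then the game $(N,c_K)$ is convex.*

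**Proof of Proposition 3.** A coalition that orders nothing pays $pE[X_S]$. Thus, with $v(S)=pE[X_S]-c(S)$ and $\theta(x)=(x-K)^+$,

$$c_K(S)=\min\{pE[X_S],\,K+c(S)\}=pE[X_S]-\theta(v(S)). \tag{B.1}$$

For $j\notin R$, let $\delta_R=v(R\cup\{j\})-v(R)$. Since $X_j\ge0$, (3) gives $m_R(t)\le pE[X_j]$, so $\delta_R\ge0$ by (A.1). This holds for every $j$, so $v$ is nondecreasing.

Now fix $j$ and $S\subseteq T\subseteq N\setminus\{j\}$. Then $v(S)\le v(T)$, and $0\le\delta_S\le\delta_T$ by Proposition 2. Because $\theta$ is convex and nondecreasing,

$$\theta(v(S)+\delta_S)-\theta(v(S))\ \le\ \theta(v(T)+\delta_S)-\theta(v(T))\ \le\ \theta(v(T)+\delta_T)-\theta(v(T)).$$

By (B.1), this is inequality (1) for $c_K$. □

## Endnotes

¹ Chen et al. (2019) write the minimum over $q\ge0$, but take the order quantity to be a $\tau$-quantile of demand throughout, as we do. The two conventions agree whenever the quantiles are nonnegative, and in particular for nonnegative demands. If the constraint were allowed to bind, convexity would be false. For demands uniform on short intervals around $1$, $-1$, and $-1$, the constrained costs of $\{1\}$, $\{1,2\}$, and $\{1,3\}$ are near $0$, while that of $\{1,2,3\}$ is near $h$.

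² This combines Definitions 1 and 2 of Chen et al. (2019), where log-concavity is likewise a property of the density or mass function. On $\mathbb Z$, concavity of $\log f$ means $f(k)^2\ge f(k-1)f(k+1)$. They take discrete demands to be nonnegative, which we do not need.
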